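# Receding Deadlines: On the Nonparametric Kiefer–Weiss Problem for Close Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonparametric Kiefer–Weiss test must keep its expected sample size within a given budget on every sequence of observations. This paper asks what the best such test does, and how much it gains, when the hypotheses are close. The local limit of the problem is solved in closed form. The optimal rule randomizes just enough to keep its remaining budget above the squared score, and the least favorable distribution is a Brownian bridge with a receding deadline. The rule is asymptotically locally most powerful in every regular one-parameter family. Its performance is governed by the constant $\kappa=\varphi(1)+2\Phi(1)-1$, which also gives a sharp non-asymptotic bound. For normal means and for oppositely biased coins, at every sum error probability, randomized stopping saves at most the fraction $1-\kappa^2\approx14.5\%$ of the fixed sample size, up to one sample. The Pitman efficiency is shown to be universal and monotone in the error level.

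## Prologue

Ilse, an assayer at the mint, had to find out which way each new coin leaned. The bias was always slight. The flipping was done by her apprentice Teo, who was paid by the flip and whose reports she could not check. So she allowed a hundred flips per coin on average, whatever Teo might report.

One day heads led by eight, with sixteen flips to go. Sixteen flips would hardly overturn that lead, but sixty-four might. Ilse drew a card: on spades Teo would get sixty-four more flips, and otherwise none. Teo had no objection, since he still expected to be paid for sixteen. Walking home, Ilse wondered whether the square of the lead had been the right number, and how much her trick could ever be worth.

## 1 Introduction

Kiefer and Weiss [3] proposed to judge a sequential test by its largest expected sample size over a parametric family. Fauß and Poor [1] replaced the family by the set of all distributions of the observed sequence. They found that the resulting nonparametric Kiefer–Weiss test (NP-KWT) can beat the fixed-sample-size test (FSST) by randomizing its stopping rule, and they asked how it can be designed without computing its cost function. Fauss, Poor and Zoubir [2] have since characterized the optimal policy through a nonlinear Bellman equation, which they solve numerically.

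This paper studies the problem for close hypotheses, where sample sizes are large although the error probabilities are moderate. Two questions are answered. What is the locally most powerful test under the nonparametric constraint? And what fraction of the samples can randomization save? Neither question appears to have been considered before.

Section 2 reviews related work. Section 3 states the closed-form solution and its statistical consequences, and Section 4 describes properties of the optimal rule. Section 5 gives a finite-sample bound for coin flipping, and Section 6 concludes. The proofs are in the appendices.

### 1.1 Notation and Assumptions

The observations $X_1,X_2,\dots$ take values in a standard Borel space. A policy $\pi$ specifies measurable probabilities $\psi_n$ of stopping after $n\ge0$ samples and $\delta_n$ of then deciding for $\mathcal H_1$. Its stopping time is $\tau$, and $D$ is the indicator of a decision for $\mathcal H_1$. Given the sequence $\boldsymbol x$, the probability of $\{\tau>n\}$ is $s_n(\boldsymbol x)=\prod_{k\le n}(1-\psi_k)$, with $s_{-1}=1$. The policy has *budget* $c$ if its expected sample size is at most $c$ under every distribution. Equivalently [2, Theorem 3.1],
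$$\sum_{n\ge0}s_n(\boldsymbol x)\le c\quad\text{for all }\boldsymbol x. \tag{1}$$

The family $(P_\theta)$ is assumed to be differentiable in quadratic mean at $\theta=0$:
$$\int\Big(\sqrt{p_\theta}-\sqrt{p_0}-\tfrac12\theta\,\xi\sqrt{p_0}\Big)^2d\mu=o(\theta^2).$$
The Fisher information is assumed positive, and $\theta$ is scaled so that $\mathbb E_0\xi^2=1$. The score $Z_n=\sum_{i\le n}\xi(X_i)$ is then a centered random walk with unit variance under $P_0$.

Let $\beta_\pi(\theta)=\mathbb E_\theta D$ be the power function for i.i.d. observations. For the hypotheses
$$\mathcal H_1:\theta=\eta,\qquad \mathcal H_2:\theta=-\eta,\qquad \eta>0, \tag{2}$$
the error probabilities are $\alpha_1=1-\beta_\pi(\eta)$ and $\alpha_2=\beta_\pi(-\eta)$. The quantity $1-\alpha_1-\alpha_2$ is called the *advantage*.

Throughout, $W$ is a standard Wiener process. Its filtration may contain additional randomness. A stopping time $\tau$ has budget $c$ if
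$$\mathbb E[\tau\mid W]\le c\quad\text{a.s.},$$
where the conditioning is on the whole path. The *survival process* $S_t=\mathbb P(\tau>t\mid W)$ is nonincreasing, right-continuous and adapted to $W$. The constraint reads $\int_0^\infty S_t\,dt\le c$ and implies $S_t\le c/t$. Conversely, any such $[0,1]$-valued process is realized by $\tau=\inf\{t:S_t\le V\}$, with $V$ uniform and independent of $W$.

Finally, $\varphi$ and $\Phi$ are the standard normal density and distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, and
$$\kappa=\varphi(1)+2\Phi(1)-1\approx0.92466,\qquad \kappa^2\approx0.855 .$$

## 2 Randomized Stopping and Close Hypotheses

### 2.1 The Nonparametric Kiefer–Weiss Test

A deterministic stopping rule with budget $c$ never takes more than $c$ samples, so it cannot beat the FSST. A randomized rule with remaining budget $c_n$ has another option. It can continue with probability $c_n/r$ and, if it does, work with the larger budget $r$.

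It is shown in [2, Theorem 4.9] that an optimal policy repeats this step, raising its budget whenever it falls below some function of the likelihood ratio. That function is defined through the Bellman equation, and two heuristic approximations of it are proposed. The form of the policies below is taken from [2]. What is new is the explicit boundary and the proof of its optimality.

The step is useful because a few samples are almost worthless when the test statistic is far from the decision threshold. This is the nonconcavity in the value of information studied by Radner and Stiglitz [8] and by Frazier and Powell [9]. In continuous time, the step becomes a singular control whose price is inversely proportional to the time left. Problems of that kind, and their square-root boundaries, go back to Bather and Chernoff [7].

### 2.2 Local Power and Relative Efficiency

Berk [4] found the sequential test that maximizes $\beta_\pi'(0)$ when the expected sample size is constrained under $P_0$. It stops when the score leaves an interval. Novikov and Novikov [5] treat a constraint under one arbitrary fixed distribution. In (1), all distributions are constrained at once.

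For the drift of a Wiener process, Doerks, Ekström and Wang [6] compare the sequential probability ratio test (SPRT) with the FSST at equal error probabilities $\alpha$. They show that the ratio of the expected sample sizes under the hypotheses increases from $1/4$ to $2/\pi$ as $\alpha$ goes from $0$ to $1/2$. Theorem 3.3 is the counterpart of this result for the NP-KWT.

## 3 The Local Nonparametric Kiefer–Weiss Problem

The slope of a power function is $\mathbb E_0[DZ_\tau]$. After a Lagrange multiplier is introduced for the level, maximizing it amounts to maximizing $\mathbb E_0|x+Z_\tau|$ for some $x$. The first theorem solves the Wiener version of this problem. Let
$$f(x,r)=\mathbb E|x+W_r|=2\sqrt r\,\varphi(x/\sqrt r)+x\big(2\Phi(x/\sqrt r)-1\big).$$

**Theorem 3.1 (Closed-Form Solution).** *Let $x\in\mathbb R$, $c>0$ and $Y_t=x+W_t$. The maximum of $\mathbb E|Y_\tau|$ over all stopping times with budget $c$ is*
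$$F(x,c)=\begin{cases}f(x,c)/\kappa,& x^2\le c,\\[1ex] |x|+\dfrac{\varphi(1)\,c}{\kappa|x|},& x^2\ge c.\end{cases}$$
*It is attained by the stopping time $\tau^*$ with survival process*
$$S_t^*=\frac{c}{R_t}\exp\Big(-\int_0^t\frac{ds}{R_s}\Big), \tag{3}$$
*where*
$$R_t=T_t-t,\qquad T_t=\max\Big\{c,\ \max_{s\le t}\,(s+Y_s^2)\Big\}.$$

Theorem 3.1 is proven in Appendix A. The process $T_t$ is a deadline, and $R_t$ is the remaining budget. While $|Y_t|<\sqrt{R_t}$, the rule continues and the deadline stays fixed. On the boundary $|Y_t|=\sqrt{R_t}$ the deadline recedes, and each extension $dT_t$ is paid for by stopping with probability $dT_t/R_t$.

For $x=0$ and $c=1$, the value is about $0.863$. A fixed time gives $0.798$, and the weaker constraint $\mathbb E\tau\le1$ allows $1$.

The rule has a simple discrete counterpart. Fix $a\ge0$, put $c_0=c$, and for $n\ge0$ let
$$r_n=\max\big\{c_n,\ (Z_n-a\sqrt c)^2,\ 1\big\},\qquad \psi_n=1-\frac{c_n}{r_n},\qquad c_{n+1}=r_n-1. \tag{4}$$
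Upon stopping, decide for $\mathcal H_1$ if $Z_\tau>a\sqrt c$. This policy is called the *square-root test*.

**Theorem 3.2 (Locally Most Powerful Test).** *Let $\alpha\in(0,\frac12]$ and $\alpha_0=\varphi(1)/(2\kappa)\approx0.1308$. Define $a$ and $\omega(\alpha)$ by*
$$\begin{aligned}&a=\sqrt{\alpha_0/\alpha},&&\omega(\alpha)=2\sqrt{\alpha_0\alpha},&&\text{if }\alpha\le\alpha_0,\\ &\Phi(a)=\tfrac12+\kappa(\tfrac12-\alpha),&&\omega(\alpha)=\varphi(a)/\kappa,&&\text{if }\alpha\ge\alpha_0.\end{aligned}$$
*Then, as $c\to\infty$,*
$$\sup\big\{\beta_\pi'(0):\ \pi\text{ has budget }c,\ \beta_\pi(0)\le\alpha\big\}=\big(\omega(\alpha)+o(1)\big)\sqrt c .$$
*The square-root test has budget $c$ for every $c$. Its level tends to $\alpha$, and its slope is $(\omega(\alpha)+o(1))\sqrt c$.*

Theorem 3.2 is proven in Appendix B. For the local problem, it answers the design question of [1] asymptotically: the test needs only the score and the number $a$.

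The corresponding constant for the FSST is $\varphi(z_\alpha)$. At $\alpha=0.05$ this is $0.103$, while $\omega(\alpha)\approx0.162$. For $\alpha<\alpha_0$, part of the gain comes from randomizing before the first sample.

The local solution also bounds what is possible at a fixed distance between the hypotheses. For $\alpha\in(0,\frac12)$, let $c(\eta,\alpha)$ be the infimum of the budgets for which $\alpha_1+\alpha_2\le2\alpha$ is achievable in (2). Let $n(\eta,\alpha)$ be the smallest fixed sample size that achieves it.

**Theorem 3.3 (Relative Efficiency).**

1. *If $P_\theta=\mathcal N(\theta,1)$, every policy with budget $c$ satisfies*
$$\alpha_1+\alpha_2\ge2\Phi\big(-\eta\sqrt c/\kappa\big)\quad\text{for all }\eta>0 .$$
*In particular, $c(\eta,\alpha)\ge\kappa^2\,(n(\eta,\alpha)-1)$.*

2. *For every family as in Section 1.1, the limit*
$$e(\alpha)=\lim_{\eta\to0}\frac{c(\eta,\alpha)}{n(\eta,\alpha)}$$
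*exists and does not depend on the family. The function $e$ is nonincreasing, and*
$$\kappa^2\le e(\alpha)<1,\qquad e(0+)=1,\qquad e(\tfrac12-)=\kappa^2 .$$

Theorem 3.3 is proven in Appendix C. By the first statement, a single FSST with $\lceil c/\kappa^2\rceil\approx1.17c$ samples matches the sum error probability of every policy with budget $c$, simultaneously for all $\eta$. By the second, this constant cannot be improved.

The second statement also shows that the NP-KWT saves a positive fraction of the samples at every fixed error level. This fraction is largest when the required precision is lowest, which is the opposite of the behavior of the SPRT.

## 4 Properties of the Square-Root Rule

The constraint in Theorem 3.1 is imposed on every path. The next corollary shows that one explicit distribution enforces the same bound. Here a survival process is understood as a nonanticipating Borel functional defined on all continuous paths.

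**Corollary 1.** *Let $\mathbb Q$ be the law under which $Y_0=x$ and*
$$dY_t=-\frac{Y_t}{T_t-t}\,dt+dB_t$$
*until the time $\zeta$ at which $R_t$ reaches zero, with $dY_t=dB_t$ afterwards. Here $B$ is a $\mathbb Q$-Wiener process. Then $\zeta<\infty$ and $Y_\zeta=0$ hold $\mathbb Q$-a.s. Moreover, every stopping rule with $\mathbb E_{\mathbb Q}\tau\le c$ and $\mathbb E\tau<\infty$ satisfies $\mathbb E|Y_\tau|\le F(x,c)$.*

Corollary 1 is proven in Appendix D. The least favorable distribution is thus a Brownian bridge that aims for a tie at the current deadline and takes new aim whenever the deadline moves.

The second corollary concerns the sample size under the driftless Wiener measure.

**Corollary 2.** *Almost surely, $\mathbb E[\tau^*\mid W]=c$ and $S^*_t>0$ for all $t$. Moreover, $t^{\nu}\,\mathbb P(\tau^*>t)$ is bounded away from zero and infinity as $t\to\infty$, where $\nu\approx1.73$ is the unique solution in $(1,2)$ of*
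$$\mathbb E|1+W_1|^{2\nu}=\nu(2\nu-1)\,\mathbb E|1+W_1|^{2\nu-2}. \tag{5}$$

Corollary 2 is proven in Appendix E. The optimal sample size has the same mean on almost every path, but its variance is infinite. A bound on the worst-case mean therefore gives little protection against long delays.

## 5 Example: Coin Flipping

Let $X_i\in\{-1,1\}$ with $P_\theta(X_i=1)=(1+\theta)/2$. Then $Z_n$ is the number of heads minus the number of tails, and the square-root test with $a=0$ is Ilse's rule. For odd $n$, the optimal FSST for (2) is the majority vote.

Theorem 3.3 covers this model only as $\eta\to0$. However, the same constant applies to every bias and every sample size. Let $g_0$ be the piecewise linear function with nodes at the odd integers, $g_0(-1)=0$, and $g_0(n)=\mathbb E_0|Z_n|$ for $n=1,3,5,\dots$

**Theorem 5.1 (Finite-Sample Bound).** *Every policy with budget $c$ satisfies*
$$\mathbb E_0|Z_\tau|\le g_0(c)/\kappa. \tag{6}$$
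*If, for some $\eta\in(0,1)$ and some odd $n$, its sum error probability is at most that of the majority vote of $n$ flips, then*
$$c+1\ge\kappa^2(n+1).$$

Theorem 5.1 is proven in Appendix F. The factor $\kappa^2$ is best possible by Theorem 3.3.

The example in [1] has $\eta=0.6$ and $c=3$. Here (6) gives $\mathbb E_0|Z_\tau|<1.6223$. By (16) below, the advantage is then at most
$$0.6\,\big(1+0.64\cdot0.5+0.64^2\cdot0.1223\big)<0.8221 .$$
Hence $(\alpha_1+\alpha_2)/2>8.89\%$ for every policy, compared with $10.4\%$ for the majority of three flips.

The value $7.82\%$ reported in [1] on the same scale is therefore too low. This can also be seen from the policy described there. It decides for $\mathcal H_1$ after HTH and after THH, and with probability $2/3$ after HH. These cases alone have probability $9.07\%$ under $\mathcal H_2$.

## 6 Conclusion and Outlook

The local nonparametric Kiefer–Weiss problem has an explicit value, optimal rule and least favorable distribution. Its solution gives an asymptotically locally most powerful test for every regular family. It also determines the largest fraction of samples that randomization can save for normal means and for coin flipping.

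Some questions are not settled here.

- The square-root rule is shown to be optimal only locally. At intermediate $\alpha$, the efficiency $e(\alpha)$ is characterized by a Wiener problem but is not obtained in closed form.
- The bound $1-\kappa^2$ concerns the sum of the error probabilities. For unequal weights, the natural competitor draws a random sample size in advance. What is the largest saving relative to that competitor?
- For which other pairs of distributions does the non-asymptotic bound hold?

## Appendix A: Proof of Theorem 3.1

Let $u(x,r)=r^{-1/2}\varphi(x/\sqrt r)$. Then
$$f_r=\tfrac12f_{xx}=u,\qquad u_r=\tfrac12u_{xx}=\frac{x^2-r}{2r^2}\,u,\qquad u_x=-\frac xr\,u .$$
For $x\neq0$ and $z=|x|/\sqrt r$,
$$f-ru=|x|\Big(\frac{\varphi(z)}z+2\Phi(z)-1\Big).$$
The term in parentheses has derivative $\varphi(z)(1-z^{-2})$, so its minimum is $\kappa$, attained at $z=1$. Also $f-ru>0$ at $x=0$. Hence
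$$f(x,r)-r\,u(x,r)\ge\kappa|x|,\quad\text{with equality if }r=x^2. \tag{7}$$

**The budget stays positive.** The process $T$ is continuous and nondecreasing, $R\ge Y^2$, and $dT$ is carried by the set $\{R=Y^2\}$, on which $u_r(Y,R)=0$. Put $U_t=u(Y_t,R_t)$. As long as $R>0$, Itô's formula gives
$$dU=u_x\,dW+u_r\,dT=-\frac YR\,U\,dW. \tag{8}$$
For $\varepsilon<R_0$, let $\zeta_\varepsilon$ be the first time at which $R=\varepsilon$. Since $\varphi(1)\le U\sqrt R\le\varphi(0)$, the process $U$ stopped at $\zeta_\varepsilon$ is a bounded martingale, and
$$\mathbb P(\zeta_\varepsilon<\infty)\le U_0\sqrt\varepsilon/\varphi(1).$$
So $R$ never vanishes, almost surely, and $U$ is a positive local martingale.

**Upper bound.** Let $J_t=f(Y_t,R_t)-R_tU_t$. Since
$$df(Y,R)=f_x\,dW+U\,dT,\qquad d(RU)=Ru_x\,dW+U\,dT-U\,dt,$$
it follows that $dJ=U\,dt+(f_x-Ru_x)\,dW$. The last integrand is bounded in absolute value by $2$. By (7), every stopping time with $\mathbb E\tau<\infty$ therefore satisfies
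$$\kappa\,\mathbb E|Y_\tau|\le\mathbb EJ_\tau=J_0+\mathbb E\int_0^\infty S_tU_t\,dt. \tag{9}$$

If $\tau$ has budget $c$, then $C_t=c-\int_0^tS_s\,ds$ is nonnegative. Hence
$$C_tU_t+\int_0^tS_sU_s\,ds=cU_0+\int_0^tC_s\,dU_s \tag{10}$$
is a nonnegative local martingale, and $\mathbb E\int_0^\infty S_tU_t\,dt\le cU_0$. As $R_0=\max\{c,x^2\}$, it holds that $J_0+cU_0=\kappa F(x,c)$. This proves the upper bound.

**Attainment.** By (3), $S_0^*=c/R_0\le1$ and $dS^*=-S^*\,dT/R$, so $S^*$ is a survival process. For this process,
$$C_t=c\exp\Big(-\int_0^t\frac{ds}{R_s}\Big)=S_t^*R_t\ge0,$$
so $\tau^*$ has budget $c$. The process $S^*$ decreases only on $\{R=Y^2\}$, and $S_0^*<1$ only if $R_0=x^2$. Thus $R_{\tau^*}=Y_{\tau^*}^2$ a.s., and (9) is an equality.

By (8), the stochastic integral in (10) equals $-\int S^*YU\,dW$. Its integrand is bounded, so it is a martingale. Furthermore,
$$C_tU_t\le S_t^*\sqrt{R_t}=\sqrt{S_t^*C_t}\le c/\sqrt t .$$
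Taking expectations in (10) and letting $t\to\infty$ gives $\mathbb E\int_0^\infty S^*_tU_t\,dt=cU_0$. ∎

## Appendix B: Proof of Theorem 3.2

**The slope.** Every policy with a finite budget $c$ satisfies
$$\beta_\pi'(0)=\mathbb E_0[DZ_\tau]. \tag{11}$$
This formula is classical [4, 5], and the budget gives a short proof under the present assumptions.

Let $\rho=\int\sqrt{p_\theta p_0}\,d\mu=1-\theta^2/8+o(\theta^2)$. The Hellinger affinity between the laws of $(\tau,D,X_1,\dots,X_\tau)$ under $\theta$ and under $0$ is the expectation of $\rho^\tau$ for i.i.d. observations with density $\sqrt{p_\theta p_0}/\rho$. By (1) and Jensen's inequality, it is at least $\rho^c$. By the Cauchy–Schwarz inequality, for small $\theta$ the probabilities of $\{D=1,\tau>N\}$ under the two laws differ by at most
$$\sqrt{2(1-\rho^c)}\cdot2\sqrt{c/N}\le2c|\theta|/\sqrt N .$$
The event $\{D=1,\tau\le N\}$ involves only $N$ samples, so its probability has derivative $\mathbb E_0[DZ_\tau;\tau\le N]$ at zero. Letting $N\to\infty$ proves (11).

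**An embedding.** Fix $M>1$. For $\eta>0$, let $N=\lfloor M/\eta^2\rfloor$. By Skorokhod's theorem [11, Section 37], every centered law with finite variance is the law of $W$ at a stopping time whose mean is that variance. Iterating and rescaling gives stopping times $0=\sigma_0\le\sigma_1\le\cdots$ that cut $W$ into i.i.d. pieces, with $\mathbb E\sigma_1=\eta^2$ and with $W_{\sigma_1}/\eta$ distributed as $\xi(X_1)$.

Draw $X_n$ from $P_0$ conditioned on $\xi(X_n)=(W_{\sigma_n}-W_{\sigma_{n-1}})/\eta$. Then the $X_n$ are i.i.d. with law $P_0$, and $\eta Z_n=W_{\sigma_n}$. All auxiliary randomization uses independent uniform variables, which are included in the filtration at time zero. By the law of large numbers, there is $\varepsilon=\varepsilon(\eta)\to0$ such that the event
$$\mathcal E_\eta=\{|\sigma_n-n\eta^2|\le\varepsilon\text{ for all }n\le N\}$$
has probability tending to one as $\eta\to0$.

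Given a policy with $\tau\le N$ and budget $b/\eta^2$, define the stopping time
$$\tau'=\sigma_\tau\wedge\inf\{n\eta^2+\varepsilon:\ n\le N,\ \sigma_n>n\eta^2+\varepsilon\}. \tag{12}$$
Then $\tau'\le\eta^2\tau+\varepsilon$ always holds, so $\tau'$ has budget $b+\varepsilon$. On $\mathcal E_\eta$, it holds that $\tau'=\sigma_\tau$.

**Upper bound.** Take $\eta=c^{-1/2}$ and any policy with budget $c$. By Wald's second identity and the Cauchy–Schwarz inequality,
$$\mathbb E_0|Z_\tau-Z_{\tau\wedge N}|\le c/\sqrt N.$$
Apply (12) to $\tau\wedge N$. The same argument gives
$$\mathbb E|\eta Z_{\tau\wedge N}-W_{\tau'}|\le\sqrt{1-\mathbb P(\mathcal E_\eta)}.$$
Now use Theorem 3.1, and let first $c\to\infty$ and then $M\to\infty$. Uniformly over the policies,
$$\mathbb E_0|\eta Z_\tau-a|\le F(a,1)+o(1).$$
If $\beta_\pi(0)\le\alpha$, then (11) and $\mathbb E_0Z_\tau=0$ give
$$\eta\beta'_\pi(0)\le a\alpha+\mathbb E_0(\eta Z_\tau-a)^+\le a\alpha+\tfrac12\big(F(a,1)-a\big)+o(1).$$
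By the definition of $a$, the right-hand side is $\omega(\alpha)+o(1)$.

**The square-root test.** From (4),
$$s_n=\frac c{r_n}\prod_{k<n}\Big(1-\frac1{r_k}\Big),\qquad n+r_n=\max\Big\{c,\ \max_{k\le n}\big(k+\max\{(Z_k-a\sqrt c)^2,1\}\big)\Big\}.$$
The sum of the $s_n$ telescopes and is at most $c$.

By Donsker's theorem and Skorokhod's representation, $\eta Z_{\lfloor ct\rfloor}-a$ may be assumed to converge a.s., locally uniformly, to $Y_t=-a+W_t$. Let $R$, $S^*$ and $\tau^*$ refer to this process and to budget $1$. The second formula above gives $r_{\lfloor ct\rfloor}/c\to R_t$ locally uniformly. Since $R$ is positive and continuous, the first gives $s_{\lfloor ct\rfloor}\to S^*_t$. Hence $\eta Z_\tau-a\to Y_{\tau^*}$ in law, with second moments bounded by $1+a^2$.

The convex function $y\mapsto\mathbb E|y+W_{\tau^*}|$ lies below the differentiable function $F(\cdot,1)$ and touches it at $-a$. It is therefore differentiable there, with the same derivative. This means that
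$$\mathbb P(Y_{\tau^*}=0)=0,\qquad \mathbb P(Y_{\tau^*}>0)=\tfrac12\big(1-F_x(a,1)\big)=\alpha .$$
Thus the level tends to $\alpha$. By (11),
$$\eta\beta'_\pi(0)\to a\alpha+\mathbb E(Y_{\tau^*})^+=\omega(\alpha).$$
Multiplying the $\delta_n$ by a factor tending to one makes the level at most $\alpha$ without changing this limit. ∎

## Appendix C: Proof of Theorem 3.3

**A comparison inequality.** Consider testing drift $\eta$ against drift $-\eta$ for a Wiener process. The likelihood ratios with respect to drift zero are $\exp(\pm\eta W_t-\eta^2t/2)$. For a bounded stopping time, the best decision is the sign of $W_\tau$, with advantage
$$A_\tau(\eta)=\mathbb E\big[e^{-\eta^2\tau/2}\sinh(\eta|W_\tau|)\big].$$
Let $\ell$ be the local time at zero, normalized so that $|W|-\ell$ is a martingale. Tanaka's formula gives
$$A_\tau(\eta)=\eta\int_0^\infty e^{-\eta^2t/2}\,m(dt),\qquad m(dt)=\mathbb E[S_t\,d\ell_t]. \tag{13}$$
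Truncating a rule with budget $c$ at time $M$ changes each error probability by at most $c/M$. So (13) extends to all such rules.

The measure $m$ has total mass $\mathbb E|W_\tau|$ and satisfies $m\le m_\infty$, where $m_\infty(dt)=(2\pi t)^{-1/2}dt$. The fixed time $n>0$ corresponds to the restriction $m_n$ of $m_\infty$ to $[0,n)$. The signed measure $m-m_n$ is nonpositive on $[0,n)$ and nonnegative on $[n,\infty)$. Hence, for $\eta\ge\eta_0\ge0$,
$$\int e^{-\eta^2t/2}\,d(m-m_n)\le e^{-(\eta^2-\eta_0^2)n/2}\int e^{-\eta_0^2t/2}\,d(m-m_n). \tag{14}$$

**First statement.** Take $\eta_0=0$ and $n=c/\kappa^2$. By Theorem 3.1, the right-hand side of (14) is nonpositive. Therefore
$$A_\tau(\eta)\le2\Phi(\eta\sqrt c/\kappa)-1 .$$
Policies for normal observations are the special case in which $W$ is observed at integer times. The bound on $c(\eta,\alpha)$ follows from $n(\eta,\alpha)=\lceil z_\alpha^2/\eta^2\rceil$.

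**The function $e$.** Let $A(c)$ be the supremum of $A_\tau(1)$ over stopping times with budget $c$. It is nondecreasing, and it is concave because rules can be mixed. It lies between $2\Phi(\sqrt c)-1$ and $2\Phi(\sqrt c/\kappa)-1$. Hence it is a continuous increasing bijection from $(0,\infty)$ to $(0,1)$. Define
$$e(\alpha)=A^{-1}(1-2\alpha)/z_\alpha^2 .$$

By scaling, $A(\eta^2)$ is the best advantage for budget $1$ and drifts $\pm\eta$. Define $\bar n(\eta)$ by $2\Phi(\eta\sqrt{\bar n(\eta)})-1=A(\eta^2)$. Then $e(\alpha)=1/\bar n(\eta)$ when $A(\eta^2)=1-2\alpha$. The stated properties of $e$ follow from four facts.

1. *The function $\bar n$ is nonincreasing and at most $\kappa^{-2}$.* Monotonicity follows from (14) with $n=\bar n(\eta_0)$. The bound was shown above.

2. *It holds that $\bar n(0+)=\kappa^{-2}$.* By (13), $A_{\tau^*}(\eta)/\eta\to\sqrt{2/\pi}/\kappa$ as $\eta\to0$. On the other hand, $A(\eta^2)/\eta\le\sqrt{2\bar n(\eta)/\pi}$.

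3. *It holds that $\bar n(\eta)>1$.* Modify the fixed time $1$ on the event $W_{1/2}^2>1+\eta^2$, by stopping at time $1/2$ or $3/2$ with equal probability. Given $W_{1/2}=x$, continuing for time $r$ adds a fixed positive multiple of $\int_0^re^{-\eta^2t/2}u(x,t)\,dt$ to (13). On this event, the integrand is strictly increasing on $(0,1]$. So the modification strictly increases the advantage.

4. *It holds that $\bar n(\infty)=1$.* For $t>1$, budget $1$ implies $m\le m_\infty/t$ on $[t,\infty)$. By (13), $1-A(\eta^2)\ge2(1-1/t)\Phi(-\eta\sqrt t)$. Thus $\limsup_{\eta\to\infty}\bar n(\eta)\le t$.

**Convergence.** Fix $b>0$. It remains to show that the best advantage in (2) with budget $b/\eta^2$ tends to $A(b)$ as $\eta\to0$.

Use the embedding of Appendix B. Let $L^\pm$ be the likelihood ratio of $P_{\pm\eta}^N$ to $P_0^N$, and let $\Lambda^\pm_t=\exp(\pm W_t-t/2)$. Local asymptotic normality [10, Theorem 7.2] states that
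$$\log L^\pm=\pm\eta Z_N-M/2+o_{\mathbb P}(1).$$
So $L^\pm\to\Lambda_M^\pm$ in probability. Since $\mathbb EL^\pm\le1=\mathbb E\Lambda^\pm_M$, the convergence also holds in $L^1$, and the singular part of $P^N_{\pm\eta}$ has vanishing mass. Uniformly over policies with $\tau\le N$, therefore,
$$\beta_\pi(\pm\eta)=\mathbb E[D\Lambda_M^\pm]+o(1). \tag{15}$$

Given such a policy with budget $b/\eta^2$, take $\tau'$ from (12) and put $D'=D\,\mathbf 1\{\tau'=\sigma_\tau\}$. This Wiener test has budget $b+\varepsilon$, and its powers are $\mathbb E[D'\Lambda^\pm_{M+\varepsilon}]$. Now $D'=D$ on $\mathcal E_\eta$, and $\Lambda^\pm_{M+\varepsilon}\to\Lambda_M^\pm$ in $L^1$. By (15), the two advantages differ by $o(1)$.

Conversely, take a Wiener test $(\tau',D')$ with budget $b'<b$ and $\tau'\le M-1$. Realize it by its survival process, an independent uniform variable and the sign decision. Put
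$$\tau=\min\{n:\ \sigma_n\ge\tau'\text{ or }\sigma_n<n\eta^2-\varepsilon\},\qquad D=D'\,\mathbf 1\{\sigma_\tau\ge\tau'\}.$$
Then $\eta^2\tau\le\tau'+\varepsilon+\eta^2$. For small $\eta$, this gives $\tau\le N$ and $\mathbb E[\tau\mid X_1,X_2,\dots]\le b/\eta^2$ a.s.

The $n$th piece of $W$ can be simulated from $X_n$ and independent randomness, so $(\tau,D)$ defines a policy. Replacing $s_n$ recursively by $\min\{s_n,\ b/\eta^2-\sum_{k<n}s_k\}$ changes it only on a null set and enforces (1) everywhere. Again $D=D'$ on $\mathcal E_\eta$, so the advantages differ by $o(1)$.

In both models, truncation costs $O(b/M)$. Letting $M\to\infty$ and using the continuity of $A$ proves the claimed convergence. Since $A$ is strictly increasing, it follows that $\eta^2c(\eta,\alpha)\to A^{-1}(1-2\alpha)$. The same $L^1$ convergence of likelihood ratios, which holds for any $M>0$, gives $\eta^2n(\eta,\alpha)\to z_\alpha^2$. ∎

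## Appendix D: Proof of Corollary 1

Before $\zeta_\varepsilon$, the drift is a locally Lipschitz functional of the path and is bounded by $\varepsilon^{-1/2}$. So the equation has a unique solution up to $\zeta=\lim_{\varepsilon\to0}\zeta_\varepsilon$. By (8) and Girsanov's theorem, $\mathbb Q$ has density $U_{t\wedge\zeta_\varepsilon}/U_0$ up to time $t\wedge\zeta_\varepsilon$. Letting $\varepsilon\to0$ gives
$$U_0\,\mathbb E_{\mathbb Q}[S_t;\ \zeta>t]=\mathbb E[S_tU_t].$$
Hence (9) can be written as
$$\kappa\,\mathbb E|Y_\tau|\le\mathbb EJ_\tau=J_0+U_0\,\mathbb E_{\mathbb Q}[\tau\wedge\zeta].$$
If $\mathbb E_{\mathbb Q}\tau\le c$, the right-hand side is at most $\kappa F(x,c)$.

Now take $\tau=t$. Since $J_t\le2\sqrt{R_t}$ and $R_t\le\max\{c,\max_{s\le t}Y_s^2\}$, it follows that $\mathbb E_{\mathbb Q}[t\wedge\zeta]=O(\sqrt t)$. So $\zeta$ is $\mathbb Q$-a.s. finite. Finally, $Y^2\le R$ gives $Y_\zeta=0$. ∎

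## Appendix E: Proof of Corollary 2

Positivity of $S^*$ follows from that of $R$. By the law of the iterated logarithm, $R_t=O(t\log\log t)$ a.s. Thus $\int_0^\infty dt/R_t=\infty$ and $C_\infty=0$, which means that $\mathbb E[\tau^*\mid W]=c$.

The left-hand side of (5) minus its right-hand side equals $1$ at $\nu=1$ and $-2$ at $\nu=2$. So a root exists in $(1,2)$. The tail estimate below holds for any such root, which also proves uniqueness.

Let $H(x,r)=\mathbb E|x+W_r|^{2\nu}$. Then $H_r=\frac12H_{xx}$. By (5) and scaling, $H=rH_r$ on $\{r=x^2\}$. Hence
$$d\big(S^*H(Y,R)\big)=S^*H_x\,dW+S^*(H_r-H/R)\,dT=S^*H_x\,dW .$$
For $K>R_0$, let $\chi_K$ be the first time at which $Y^2=K$. Up to that time $R\le K$, and $R_{\chi_K}=K$. Optional stopping gives
$$\mathbb P(\tau^*>\chi_K)=\frac{S_0^*H(x,R_0)}{H(1,1)}\,K^{-\nu}.$$
By the strong Markov property and scaling, a rule that survives $\chi_K$ survives a further time $K$ with a positive probability that does not depend on $K$. This gives the lower bound on the tail.

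For the upper bound, let $K_j=2^jR_0$ for $j\ge1$. Given the past, $\chi_{K_{j+1}}-\chi_{K_j}$ has second moment $O(K_j^2)$. Since $\nu<2$, Minkowski's inequality yields
$$\|\tau^*\wedge\chi_{K_i}\|_2=O\Big(\sum_{j\le i}K_j^{1-\nu/2}\Big)=O\big(K_i^{1-\nu/2}\big).$$
For $K_i\le t<K_{i+1}$, it follows that
$$\mathbb P(\tau^*>t)\le\mathbb P(\tau^*>\chi_{K_i})+t^{-2}\|\tau^*\wedge\chi_{K_i}\|_2^2=O(t^{-\nu}).\qquad∎$$

## Appendix F: Proof of Theorem 5.1

All expectations in this appendix refer to a fair coin. For $x\in\mathbb Z$, let $q_n(x)=\mathbb P(Z_n=x)$ and
$$g(x,n)=\tfrac12\big(\mathbb E|x+Z_n|+\mathbb E|x+Z_{n+1}|\big)=\mathbb E|x+Z_n|+\tfrac12q_n(x).$$
Interpolate $g$ linearly in its second argument. Then $g(0,\cdot)=g_0$ on $[0,\infty)$, and $g(x,r)=\mathbb E\,g(x+Z_1,r-1)$ for $r\ge1$.

**A concave supersolution.** On $[n,n+1)$, the right derivative $v(x,\cdot)$ of $g(x,\cdot)$ equals $\frac12(q_n(x)+q_{n+1}(x))$. For $k\ge|x|$ of the same parity as $x$,
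$$\frac{q_{k+2}(x)}{q_k(x)}=\frac{(k+1)(k+2)}{(k+2)^2-x^2},$$
which is at least one exactly when $k+2\le x^2$. So $v(x,\cdot)$ is nondecreasing up to $x^2$ and nonincreasing afterwards.

Let $G(x,r)=g(x,r)$ for $r\ge x^2$, and extend it to $0\le r<x^2$ linearly with slope $v(x,x^2)$. Then $G(x,\cdot)$ is concave and nondecreasing, with right derivative $\sup_{t\ge r}v(x,t)$.

A supremum of averages is at most the average of the suprema. Hence $G(x,r)-\mathbb E\,G(x+Z_1,r-1)$ is nonincreasing in $r\ge1$. It vanishes for large $r$, so
$$G(x,r)\ge\mathbb E\,G(x+Z_1,r-1)\quad\text{for }r\ge1.$$

The discrete analogue of (7) is the following lemma, which is proven at the end of this appendix.

**Lemma.** *$G(x,0)\ge\kappa|x|$ for all $x\in\mathbb Z$.*

**Proof of (6).** Let $C_n=c-\sum_{k<n}s_k$, so that $C_n\ge s_n$ by (1). Read $sG(x,C/s)$ as zero when $s=0$. The properties of $G$ give
$$\begin{aligned}s_{n-1}G\Big(Z_n,\frac{C_n}{s_{n-1}}\Big)&\ge(s_{n-1}-s_n)\,G(Z_n,0)+s_nG\Big(Z_n,\frac{C_n}{s_n}\Big)\\&\ge\kappa(s_{n-1}-s_n)|Z_n|+\mathbb E\Big[s_nG\Big(Z_{n+1},\frac{C_{n+1}}{s_n}\Big)\,\Big|\,X_1,\dots,X_n\Big].\end{aligned}$$
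Take expectations, sum over $n$, and use $G\ge0$. The result is $g_0(c)=G(0,c)\ge\kappa\,\mathbb E|Z_\tau|$.

**Error probabilities.** Let $L_k^\pm=\prod_{i\le k}(1\pm\eta X_i)$. The martingale $\frac12(L^+_k-L^-_k)$ has the sign of $Z_k$. Its absolute value has zero drift when $Z_k\ne0$, and it increases by $\eta(1-\eta^2)^{k/2}$ when $Z_k=0$. By optional stopping and truncation,
$$1-\alpha_1-\alpha_2\le\eta\sum_{k\ge0}(1-\eta^2)^{k/2}\,m(k),\qquad m(k)=\mathbb P(\tau>k,\ Z_k=0), \tag{16}$$
with equality for majority votes. Here $m(k)\le q_k(0)$ and $\sum_km(k)=\mathbb E|Z_\tau|$. As in (14), the policy is therefore strictly worse than the majority of $n$ flips whenever $\mathbb E|Z_\tau|<g_0(n)$.

For odd $k\ge1$, it holds that $g_0(k)=kq_{k-1}(0)$, so
$$\frac{g_0(k+2)}{g_0(k)}=\frac{k+2}{k+1}\ge\sqrt{\frac{k+3}{k+1}}.$$
Thus $g_0(t)\le g_0(n)\sqrt{(t+1)/(n+1)}$ at all nodes $t\le n$. By concavity of the square root, this holds on all of $[-1,n]$. If $c+1<\kappa^2(n+1)$, then (6) gives $\mathbb E|Z_\tau|<g_0(n)$. This proves the second claim.

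**Proof of the Lemma.** The case $x=0$ is trivial. By symmetry, let $x\ge1$, and put $N=x^2$ and $q=q_N$.

The identity $(N+y+2)\,q(y+2)=(N-y)\,q(y)$ makes the sum defining $\mathbb E[Z_N;Z_N>x]$ telescope to $\frac12(N-x)q(x)$. Inserting this into $G(x,0)=\mathbb E|x-Z_N|-\frac12(N-1)q(x)$ gives
$$\frac{G(x,0)}x=\mathbb P(|Z_N|<x)+q(x)+\frac{N+1}{2x}\,q(x). \tag{17}$$
This equals $1$ for $x=1$ and $15/16$ for $x=2$, and both values exceed $\kappa$. From now on, let $N\ge9$.

*A lower bound on $q$.* For $|y|\le x$ of the same parity as $x$, the product formula for the gamma function gives
$$q(y)=b_N\prod_{k\ge1}\Big(1-\frac{y^2}{(N+2k)^2}\Big),\qquad b_N=\frac{\Gamma(N+1)}{2^N\,\Gamma(N/2+1)^2}.$$
The sequence $\log(b_N\sqrt{\pi N/2})+1/(4N)$ tends to zero by Stirling's formula. From $N$ to $N+2$ it changes by $\frac12(\log(1+w)-w)\le0$, where $w=1/(N(N+2))$. So it is nonnegative. With $h=2/x$, this means that $b_N\ge h\varphi(0)e^{-1/(4N)}$.

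Each subtracted term in the product is at most $1/8$, and $-\log(1-w)\le w+\frac47w^2$ on $[0,\frac18]$. By convexity,
$$\sum_{k\ge1}(N+2k)^{-j}\le\frac12\int_{N+1}^\infty t^{-j}\,dt,\qquad j=2,4.$$
With $z=y/x$, the logarithm of the product is therefore at least
$$-\frac{z^2}2+\Big(\frac12-\frac2{21}\Big)\frac{z^2}{N+1}\ge-\frac{z^2}2+\frac{0.36\,z^2}N .$$
It follows that
$$q(y)\ge h\,\varphi(z)\Big(1+\frac{0.36\,z^2-0.25}N\Big). \tag{18}$$

*Summation.* Let $\Sigma[k]$ be the trapezoidal sum of a function $k$ on $[-1,1]$ with step $h$. The Euler–Maclaurin formula gives
$$\Big|\Sigma[k]-\int_{-1}^1k-\frac{k'(1)-k'(-1)}{3N}\Big|\le\frac{2\max|k^{(4)}|}{45N^2}.$$
Put $I=2\Phi(1)-1$. Use $|\varphi^{(4)}|\le3\varphi(0)$ and $|(z^2\varphi)^{(4)}|=|\varphi^{(6)}+\varphi^{(4)}|\le18\varphi(0)$. This yields
$$I-\frac{2\varphi(1)}{3N}-\frac{0.054}{N^2}\le\Sigma[\varphi]\le I,\qquad \Sigma[z^2\varphi]\ge I-2\varphi(1).$$

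By (18), the first two terms of (17) together are at least
$$\Sigma[\varphi]+\frac{0.36\,\Sigma[z^2\varphi]-0.25\,\Sigma[\varphi]}N,$$
and the third is at least $\varphi(1)(1+1.11/N)$. Since $\kappa=I+\varphi(1)$, $I>0.6826$ and $\varphi(1)<0.2420$,
$$\frac{G(x,0)}x-\kappa\ \ge\ \frac{0.11\,I-(\frac23-0.39)\,\varphi(1)}N-\frac{0.054}{N^2}\ >\ \frac{0.008}N-\frac{0.054}{N^2}\ >\ 0$$
for $N\ge9$. ∎

## References

[1] M. Fauß and H. V. Poor. Fading boundaries: On a nonparametric variant of the Kiefer–Weiss problem. arXiv:2010.12094, 2020.

[2] M. Fauss, H. V. Poor, and A. M. Zoubir. The nonparametric Kiefer–Weiss problem. arXiv:2605.31465, 2026.

[3] J. Kiefer and L. Weiss. Some properties of generalized sequential probability ratio tests. *Ann. Math. Statist.* 28, 1957.

[4] R. H. Berk. Locally most powerful sequential tests. *Ann. Statist.* 3, 1975.

[5] A. Novikov and P. Novikov. Locally most powerful sequential tests of a simple hypothesis vs one-sided alternatives. arXiv:0905.1437, 2009.

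[6] H. Doerks, E. Ekström, and Y. Wang. The relative efficiency of sequential tests. arXiv:2603.00216, 2026.

[7] J. A. Bather and H. Chernoff. Sequential decisions in the control of a spaceship. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* 3, 1967.

[8] R. Radner and J. E. Stiglitz. A nonconcavity in the value of information. In *Bayesian Models in Economic Theory*, North-Holland, 1984.

[9] P. I. Frazier and W. B. Powell. Paradoxes in learning and the marginal value of information. *Decision Analysis* 7, 2010.

[10] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[11] P. Billingsley. *Probability and Measure*, 3rd edition. Wiley, 1995.
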